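# THE CONVERGENCE EXPONENT OF DIFFUSION RLS WITHOUT FORGETTING IN PARTIALLY OBSERVED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study diffusion RLS with unit forgetting factor when the network can identify the unknown vector but individual neighborhoods need not. We ask whether the algorithm forgets its initial regularization matrix, as ordinary RLS does. In general it does not. For i.i.d. sub-Gaussian regressors, Gaussian noise and a primitive combination matrix, the mean-square deviation after $i$ steps has order $i^{-\min(2\mu,1)}$, up to explicit logarithmic factors. Here $\mu$, assumed nonzero, is the least real part of an eigenvalue of an average of projections determined by the regularizers. A common regularizer always gives convergence, and we find the end points of its range of exponents. For node-dependent complex Hermitian regularizers, we find the supremum of $\mu$ in closed form, for every arrangement of unobserved subspaces. Such regularizers can restore the centralized rate $1/i$ where no common one can. They can also cause divergence.

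## 1. INTRODUCTION

In the diffusion RLS algorithm of Cattivelli, Lopes and Sayed [1, 2], each node processes the data of its neighborhood and then averages its estimate with those of its neighbors. No matrices are exchanged. A node whose neighborhood never excites some direction therefore keeps its initial regularization matrix as its only information about that direction. This raises three questions for the unit forgetting factor, which is used in most simulations of [1]:

- Rate: Does the mean-square deviation (MSD) still decay like $1/i$?
- Initialization: Does the regularizer affect the rate?
- Design: What is the best rate that regularizers can deliver?

Earlier work leaves these questions open. The analysis in [1] takes $\lambda<1$ and invertible covariances, and replaces random matrices by their means. Liu and Li [3] characterized convergence for $\lambda=1$ and scalar parameters. For vector parameters, they constructed deterministic regressor sequences that cause divergence. Network-wide excitation is known to suffice for schemes that transmit matrices [4, 5], and for schemes with scalar gains [3]. Singular covariances in diffusion LMS were studied in [6].

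We answer the three questions for i.i.d. sub-Gaussian regressors, with no ergodic approximation. Theorem 1 gives the exact order of the MSD in terms of an exponent $\mu$, whenever $\mu\neq0$. Theorem 2 shows that some common regularizer attains the rate $1/i$ exactly when the neighborhoods see, on weighted average, more than half the dimension of every nonzero subspace. Theorem 3 solves the design problem for node-dependent complex regularizers. It identifies the eigenvalues of an average of projections with prescribed kernels that cannot be moved, and shows how far the others can be equalized.

Several tools are borrowed. The threshold $1/2$ and the accompanying logarithms are classical in stochastic approximation [7], and separating the network average from the disagreement is standard [8]. The subspace condition and determinant estimate behind Theorem 2 come from Brascamp–Lieb theory [9]; what is new there is their role in RLS.

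Theorem 3 appears to be new as a result in linear algebra. Its immovable eigenvalues are analogous to the fixed modes of decentralized control [10]. Its proof uses the dominant-map method of [11], whose assignment theorem concerns generic matrices and does not cover our families. It also uses the trace duality of [12], which already settles the case of an indecomposable system of subspaces.

## 2. THE ESTIMATION PROBLEM

### 2.1. Global Problem

At times $i=1,2,\dots$, each of $N$ nodes observes a row vector $u_{k,i}$ and the scalar

$$d_k(i)=u_{k,i}w^o+v_k(i),$$

where $w^o\in\mathbb C^M$ is unknown and the noise has variance $\sigma_k^2>0$. Let $R_k=\mathbb E\,u_{k,i}^*u_{k,i}$. We require only that the network can identify $w^o$:

$$J\triangleq\sum_k\sigma_k^{-2}R_k>0. \tag{1}$$

### 2.2. Clustered Problem

Data are shared through a nonnegative doubly stochastic matrix $C$ supported on the links of the network. Define

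$$U_{k,i}=\sum_l\frac{C_{l,k}}{\sigma_l^2}u_{l,i}^*u_{l,i},\qquad J_k=\mathbb E\,U_{k,i},\qquad K_k=\ker J_k .$$

We call $K_k$ the *blind subspace* of node $k$. Since $\sum_kJ_k=J$, condition (1) says that $\bigcap_kK_k=0$. Let the columns of $B_k$ be an orthonormal basis of $K_k^\perp$.

## 3. THE ALGORITHM AND ITS EXPONENT

Let $A$ be a nonnegative primitive matrix supported on the links, with $\mathbb 1^*A=\mathbb 1^*$. Its Perron vector $p$ satisfies $Ap=p$, $p_k>0$ and $\sum_kp_k=1$. Start from $w_{k,0}=0$ and $P_{k,0}=\Pi_k^{-1}$, where $\Pi_k>0$ is Hermitian. After its rank-one updates are merged, the algorithm of [1] with $\lambda=1$ reads

$$\begin{aligned}
P_{k,i}^{-1}&=P_{k,i-1}^{-1}+U_{k,i},\\
\psi_{k,i}&=w_{k,i-1}+P_{k,i}\sum_l\frac{C_{l,k}}{\sigma_l^2}u_{l,i}^*\,[d_l(i)-u_{l,i}w_{k,i-1}],\\
w_{k,i}&=\sum_lA_{l,k}\psi_{l,i}.
\end{aligned}\tag{2}$$

In [1], all $\Pi_k$ equal one matrix $\Pi$. Letting them differ changes neither the messages nor the cost of an iteration.

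Define

$$G_k=\Pi_k^{-1}B_k(B_k^*\Pi_k^{-1}B_k)^{-1}B_k^*,\qquad G=\sum_kp_kG_k, \tag{3}$$

with $G_k=0$ if $J_k=0$. Thus $G_k$ is the projection with kernel $K_k$ that is orthogonal for the inner product $x^*\Pi_ky$. Rescaling $\Pi_k$ does not change it, so weak regularization does not remove the effects described below.

Every projection $G_k$ with kernel $K_k$ arises in this way, for example from

$$\Pi_k=G_k^*G_k+(I-G_k)^*(I-G_k). \tag{4}$$

The *exponent* of the algorithm is

$$\mu\triangleq\min\{\operatorname{Re}z:\ z\text{ is an eigenvalue of }G\}.$$

Let $\nu$ be the largest size of a Jordan block whose eigenvalue has real part $\mu$. Write $t^G=e^{G\log t}$. For $t\ge1$,

$$\|t^{-G}\|\asymp\phi(t)\triangleq t^{-\mu}(1+\log t)^{\nu-1}.$$

## 4. ANALYSIS

We first derive the learning curve in terms of $\mu$, and then optimize $\mu$. Each theorem is stated at the end of the argument that proves it.

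### 4.1. Data model

**Assumption 1.** *The arrays $(u_{1,i},\dots,u_{N,i})$ are i.i.d. in time, condition (1) holds, and $\mathbb E\exp(c\|u_{k,i}\|^2)<\infty$ for some $c>0$.*

**Assumption 2.** *The noise samples are zero-mean Gaussian, independent across nodes and time, and independent of the regressors.*

The regressors may be correlated across nodes and need not have zero mean. Gaussian regressors and constant regressors are both included.

Write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ for $2\le q<\infty$. The notation $O_q(a)$ denotes a term with $\|\cdot\|_q\lesssim a$ for every such $q$. Implied constants may depend on $q$ and the model, but not on time indices. By Hölder's inequality, such bounds can be multiplied. For martingale differences we use Burkholder's inequality in the form

$$\Big\|\sum_sX_s\Big\|_q\lesssim\Big(\sum_s\|X_s\|_q^2\Big)^{1/2}. \tag{5}$$

Let $\tilde w_{k,i}=w_{k,i}-w^o$ and $\zeta_{k,i}=\sum_lC_{l,k}\sigma_l^{-2}u_{l,i}^*v_l(i)$. The stacked errors obey

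$$\tilde w_i=\mathcal A[(I-D_i)\tilde w_{i-1}+\xi_i], \tag{6}$$

where

$$\mathcal A=A^T\otimes I_M,\qquad D_i=\operatorname{diag}\{P_{k,i}U_{k,i}\},\qquad \xi_i=\operatorname{col}\{P_{k,i}\zeta_{k,i}\}.$$

Put $\mathcal I=\mathbb 1\otimes I_M$ and $\mathcal P=p^T\otimes I_M$. Then $\mathcal{PA}=\mathcal P$ and $\|\mathcal A^n-\mathcal{IP}\|\lesssim\rho^n$ for some $0<\rho<1$. For $i\ge j\ge1$, the transition matrix is

$$\Phi(i,j)=\mathcal A(I-D_i)\cdots\mathcal A(I-D_{j+1}),\qquad\Phi(j,j)=I.$$

### 4.2. Gains and transition matrix

*The gains.* Let $S_{k,i}=\sum_{s\le i}U_{k,s}$, and let $\delta$ be half the smallest positive eigenvalue among all the $J_k$. Let $\tau\ge1$ be the first time from which $\|S_{k,s}/s-J_k\|\le\delta$ holds forever at every node. Chernoff's bound and a union bound show that $\tau$ has an exponential tail.

Almost surely, $\zeta_{k,i}$ and the range of $U_{k,i}$ lie in $K_k^\perp$. With $\Gamma_k=(B_k^*\Pi_k^{-1}B_k)^{-1}$, we therefore have

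$$(\Pi_k+S_{k,i})\Pi_k^{-1}B_k\Gamma_k=B_k(\Gamma_k+B_k^*S_{k,i}B_k),$$

and hence

$$iP_{k,i}B_kB_k^*=\Pi_k^{-1}B_k\Gamma_k\big(\Gamma_k/i+B_k^*S_{k,i}B_k/i\big)^{-1}B_k^*. \tag{7}$$

Let $L_k=G_kJ_k^+$, where $J_k^+$ is the pseudoinverse, so that $L_kJ_k=G_k$. On the event $i\ge\tau$, expression (7) is uniformly bounded and differs from $L_k$ by $O(1/i+\|S_{k,i}/i-J_k\|)$. On the exponentially unlikely complement it is $O(i)$. Thus (7) equals $L_k+O_q(i^{-1/2})$, and

$$\begin{aligned}
iD_i&=\operatorname{diag}\{G_k\}+\Delta_i+O_q(i^{-1/2}),\\
i\xi_i&=\operatorname{col}\{L_k\zeta_{k,i}\}+O_q(i^{-1/2}).
\end{aligned}\tag{8}$$

Here the matrices $\Delta_i=\operatorname{diag}\{L_k(U_{k,i}-J_k)\}$ are i.i.d. with mean zero.

*A first moment bound.* We must control the period before $\tau$. Dropping the node index,

$$P_{s-1}-P_s=P_sU_sP_s+P_sU_sP_{s-1}U_sP_s\ge P_sU_sP_s .$$

The Cauchy–Schwarz inequality and telescoping give

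$$\sum_{s\le\tau}\|P_sU_s\|\le(\operatorname{Tr}\Pi^{-1})^{1/2}(\operatorname{Tr}S_\tau)^{1/2}\lesssim\sqrt\tau .$$

For $n\ge\tau$, equation (7) gives

$$\sum_{n<s\le2n}\|P_sU_s\|\lesssim\operatorname{Tr}S_{2n}/n\lesssim1 .$$

The matrix $\mathcal A$ has norm one in the block maximum norm. Covering the times after $\max(j,\tau)$ by dyadic intervals, we obtain $\|\Phi(i,j)\|\lesssim e^{c\sqrt\tau}(i/j)^\kappa$ with deterministic $c$ and $\kappa$. Since $\tau$ has an exponential tail,

$$\Phi(i,j)=O_q\big((i/j)^\kappa\big). \tag{9}$$

*Improving the bound.* Suppose that (9) holds for some real $\kappa$. Fix $j$ and put $\bar\Phi_i=\mathcal P\Phi(i,j)$. We have

$$\Phi(i,j)=\mathcal A^{i-j}-\sum_{s=j+1}^i\mathcal A^{i-s+1}D_s\Phi(s-1,j).$$

Multiplying by $I-\mathcal{IP}$ and using $1\le i/s\le1+i-s$ gives

$$\Phi(i,j)-\mathcal I\bar\Phi_i=O_q\big(\rho^{i-j}+i^{-1}(i/j)^\kappa\big). \tag{10}$$

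Since $I-G/s=((s-1)/s)^G+O(s^{-2})$, equations (8) and (10) imply

$$\bar\Phi_s=\Big(\frac{s-1}{s}\Big)^G\bar\Phi_{s-1}-\frac1s\mathcal P\Delta_s\Phi(s-1,j)+O_q\big(s^{-1}\rho^{s-j}+s^{-3/2}(s/j)^\kappa\big).$$

The middle term is a martingale difference. Solve this recursion, apply (5), and use $\phi(i/s)\le\phi(i/j)(s/j)^\mu$. With all sums over $j<s\le i$,

$$\frac{\|\bar\Phi_i-(j/i)^G\mathcal P\|_q}{\phi(i/j)}\lesssim\Big(\sum_s\frac{(s/j)^{2(\kappa+\mu)}}{s^2}\Big)^{1/2}+\sum_s\frac{(s/j)^{\kappa+\mu}}{s^{3/2}}+\sum_s\frac{\rho^{s-j}(s/j)^\mu}{s}.$$

Let $h=\max(0,\kappa+\mu-\frac14)$. Then $(s/j)^{\kappa+\mu}\le(i/j)^h(s/j)^{1/4}$, so

$$\bar\Phi_i-(j/i)^G\mathcal P=O_q\big(j^{-1/2}\phi(i/j)(i/j)^h\big). \tag{11}$$

Note that $\phi(t)\lesssim t^{-\mu+1/8}$, and that $\rho^{i-j}\lesssim(i/j)^a$ for every fixed real $a$. If $h>0$, equations (10) and (11) therefore give (9) with $\kappa-\frac18$ in place of $\kappa$. After finitely many repetitions we reach $h=0$. Then (10) and (11) yield

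$$\Phi(i,j)=\mathcal I\,(j/i)^G\,\mathcal P+O_q\big(\rho^{i-j}+j^{-1/2}\phi(i/j)\big). \tag{12}$$

### 4.3. Mean-square performance

Fix $k$ and $i$. By (6), $\tilde w_{k,i}=x_0+\sum_{j=1}^ix_j$. The term $x_0=O_q(\phi(i))$ comes from the initial error, and $x_j$ is block $k$ of $\Phi(i,j)\mathcal A\xi_j$. Given all regressors, $x_0$ is fixed and the other terms are independent with mean zero. Hence

$$\mathrm{MSD}_k(i)\triangleq\mathbb E\|\tilde w_{k,i}\|^2=\sum_{j=0}^i\|x_j\|_2^2. \tag{13}$$

With $\eta_j=\sum_lp_lL_l\zeta_{l,j}$, equations (8) and (12) give

$$x_j=j^{-1}(j/i)^G\eta_j+O_q\big(j^{-1}\rho^{i-j}+j^{-3/2}\phi(i/j)\big). \tag{14}$$

The covariance of $\eta_j$ is

$$\Sigma=\sum_l\sigma_l^{-2}F_lR_lF_l^*,\qquad F_l=\sum_mp_mC_{l,m}L_m .$$

Because $\sum_l\sigma_l^{-2}F_lR_l=G$,

$$\Sigma-GJ^{-1}G^*=\sum_l\sigma_l^{-2}(F_l-GJ^{-1})R_l(F_l-GJ^{-1})^*\ge0.$$

Suppose that $\mu\ne0$. Then $G$ is invertible on the Jordan blocks that determine $\phi$, so

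$$\|t^{-G}\eta_j\|_2\gtrsim\|t^{-G}G\|\gtrsim\phi(t),\qquad t\ge1.$$

By (14), $\|x_j\|_q\lesssim j^{-1}\phi(i/j)$ for $1\le j\le i$. Also $\|x_j\|_2\gtrsim j^{-1}\phi(i/j)$ for $j_0\le j\le i/2$, where $j_0$ is a sufficiently large constant. The sum of $j^{-2}\phi(i/j)^2$ has the same order over both ranges. Therefore, as $i\to\infty$,

$$\mathrm{MSD}_k(i)\asymp i^{-2\mu}\sum_{j\le i}j^{2\mu-2}\big(1+\log(i/j)\big)^{2\nu-2},$$

that is,

$$\boxed{\mathrm{MSD}_k(i)\asymp\begin{cases}i^{-2\mu}(\log i)^{2\nu-2},&\mu<1/2,\ \mu\ne0,\\ i^{-1}(\log i)^{2\nu-1},&\mu=1/2,\\ i^{-1},&\mu>1/2.\end{cases}} \tag{15}$$

Applying (5) in place of (13) shows that $\|\tilde w_{k,i}\|_q^2$ has the same order for every $q\ge2$. For $\mu>0$, the Borel–Cantelli lemma then gives almost sure convergence.

If $\mu>1/2$, the squared norms of $x_0$ and of the remainders in (14) sum to $o(1/i)$. The main terms form a Riemann sum, and

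$$i\,\mathrm{MSD}_k(i)\to\int_0^1t^{-2}\operatorname{Tr}\big(t^G\Sigma\,t^{G^*}\big)\,dt. \tag{16}$$

We have proved the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $A$ be primitive, and suppose $\mu\neq0$. Then every node of algorithm (2) satisfies (15), and $\|\tilde w_{k,i}\|_q^2$ has the same order for all $2\le q<\infty$. If $\mu>0$, the estimates converge to $w^o$ almost surely. If $\mu>1/2$, then (16) holds.*

The global solution corresponds to $A=C=\mathbb 1\mathbb 1^*/N$ with a common regularizer. There $G=I$ and $\Sigma=J^{-1}$, so (16) gives the benchmark $\operatorname{Tr}(J^{-1})/i$.

### 4.4. A common regularizer

Let $\Pi_k=\Pi$ for all $k$. The $G_k$ are then orthogonal projections for one inner product, and their kernels intersect trivially. Thus $\mu>0$ and $\nu=1$.

For a subspace $V$, define its average visible dimension

$$\theta(V)=\sum_kp_k\,[\dim V-\dim(V\cap K_k)].$$

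We show that the infimum and supremum of $\mu$ over $\Pi$ are

$$\boxed{\mu_{\rm low}=\sum_{k:\,K_k=0}p_k,\qquad\mu_{\rm com}=\min_{V\ne0}\frac{\theta(V)}{\dim V}.} \tag{17}$$

*The infimum.* Nodes with $K_k=0$ have $G_k=I$, so $\mu\ge\mu_{\rm low}$. Conversely, choose a unit vector $x$ that is not orthogonal to any nonzero $K_k$. For each such $k$, take $x_k\in K_k$ with $x^*x_k=1$. If $\Pi=xx^*+\epsilon I$, then

$$\|G_kx\|_\Pi^2\le\|x-x_k\|_\Pi^2=O(\epsilon).$$

The Rayleigh quotient at $x$ gives $\mu\le\mu_{\rm low}+O(\epsilon)$.

*The upper bound.* Let $Q$ be the $\Pi$-orthogonal projection onto $V$. Then

$$\mu\dim V\le\operatorname{Tr}(QGQ)\le\sum_kp_k\operatorname{rank}(G_kQ)=\theta(V).$$

*Approaching the upper bound.* Following [9], we first prove that

$$\sum_kp_k\log\det(B_k^*HB_k)\ge\mu_{\rm com}\log\det H-O(1)\qquad\text{for }H\ge I. \tag{18}$$

Given an orthonormal basis $e_1,\dots,e_M$, let $I_k$ consist of the indices $j$ for which $B_k^*e_j$ is outside the span of its predecessors. These sets have two properties:

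(a) $\sum_kp_k|I_k\cap\{1,\dots,j\}|\ge j\mu_{\rm com}$ for all $j$, because the left side is $\theta(\operatorname{span}\{e_1,\dots,e_j\})$.

(b) Each square matrix $[B_k^*e_j]_{j\in I_k}$ is invertible.

The same sets retain both properties for nearby bases. By compactness, every basis admits sets satisfying (a) for which the determinants in (b) are bounded away from zero uniformly.

Write $H=\sum_jh_je_je_j^*$ with $h_1\ge\dots\ge h_M\ge h_{M+1}=1$. The Cauchy–Binet formula gives $\det(B_k^*HB_k)\gtrsim\prod_{j\in I_k}h_j$. By (a) and summation by parts,

$$\sum_kp_k\sum_{j\in I_k}\log h_j\ge\mu_{\rm com}\sum_jj\log\frac{h_j}{h_{j+1}}=\mu_{\rm com}\log\det H.$$

This proves (18).

Fix $\alpha<\mu_{\rm com}$. By (18), the function

$$\sum_kp_k\log\det(B_k^*HB_k)-\alpha\log\det H$$

has a minimizer on $\{H\ge I\}$. Its derivative there is nonnegative in every direction $xx^*$. With $\Pi=H^{-1}$, this says that $\Pi G\ge\alpha\Pi$, so $\mu\ge\alpha$.

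Finally, $\mu$ is continuous on the connected set $\{\Pi>0\}$. We obtain the following.

**Theorem 2.** *Under Assumptions 1 and 2, with $A$ primitive and a common regularizer, algorithm (2) converges almost surely and in mean square. As $\Pi$ varies, $\mu$ ranges over an interval with the end points (17). Some common $\Pi$ gives $\mathrm{MSD}_k(i)=O(1/i)$ if and only if $\theta(V)>\frac12\dim V$ for every subspace $V\neq0$.*

### 4.5. Node-dependent regularizers

We now let the $\Pi_k$ vary independently over complex Hermitian positive definite matrices. Number the nodes so that $\dim K_1\le\dots\le\dim K_N$. For $0\le j\le N$, put

$$\begin{aligned}
\beta_j&=p_1+\dots+p_j,\\
m_j&=\max\{0,\ \dim(K_{j+1}\cap\dots\cap K_N)-\dim(K_1+\dots+K_j)\}.
\end{aligned}\tag{19}$$

An empty intersection is the whole space.

Call two nodes *incomparable* if neither blind subspace contains the other. A *class* is a connected component, with at least two nodes, of the graph that joins incomparable nodes. This graph is distinct from the communication graph.

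Let $\mathcal Z_k$ be the space of matrices that vanish on $K_k$ and have range in $K_k$. It is spanned by the products $xy$, where $x\in K_k$ and $y$ is a row vector with $yK_k=0$. The projections with kernel $K_k$ form a translate of $\mathcal Z_k$. By (4), the attainable matrices $G$ form an affine space $\mathcal G$ with direction space $\mathcal Z=\sum_k\mathcal Z_k$.

We use three facts.

**(F1)** Since $\operatorname{Tr}(Txy)=yTx$, a matrix $T$ satisfies $\operatorname{Tr}(TZ)=0$ for all $Z\in\mathcal Z$ exactly when $TK_k\subseteq K_k$ for all $k$. These matrices form an algebra $\mathcal B$.

**(F2)** Let $k,l$ be incomparable. Take $x\in K_k\setminus K_l$ and $x'\in K_l\setminus K_k$. Choose rows $y,y'$ with $yK_k=0$, $y'K_l=0$ and $yx'=y'x=1$. Then $Z=xy\in\mathcal Z_k$ and $Z'=x'y'\in\mathcal Z_l$ satisfy

$$\partial_Z\partial_{Z'}\operatorname{Tr}G^2=2,\qquad (Z+Z')(x-x')=-(x-x').$$

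**(F3)** Let $T$ be the spectral projection of an isolated group of eigenvalues. The derivative of their sum in the direction $Z$ is $\operatorname{Tr}(TZ)$ [13].

*Step 1: Factoring the characteristic polynomial.* Regard $\chi(s,G)=\det(sI-G)$ as a polynomial on $\mathbb C\times\mathcal G$. Factor it into irreducibles that are monic in $s$. Let $g(s)$ be the product of the factors independent of $G$. Equivalently, $g$ is the greatest common divisor of all the polynomials $\chi(\cdot,G)$.

Call the other factors *moving*. Say that node $k$ *influences* a polynomial $f$ if $\partial_Zf\not\equiv0$ for some $Z\in\mathcal Z_k$. Each moving factor is influenced by some node.

A node influences at most one factor, counted with multiplicity. Indeed, if $k$ influences $f$, the admissible pairs $(x,y)$ with $\partial_{xy}f\equiv0$ form a proper algebraic subset of a vector space. If there were two such factors, some pair would avoid both subsets. Then $\chi(s,G+txy)$ would have degree at least two in $t$, which is impossible for a rank-one perturbation. In particular, no moving factor is repeated.

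The quantity $\operatorname{Tr}G^2$ is the sum, over all factors, of the sums of their squared roots. By (F2), two incomparable nodes must influence a common factor. Hence all nodes of a class $c$ influence one and the same factor $f_c$.

A subspace that contains, or is contained in, each $K_l$ is invariant under every $G_l$. If $k$ belongs to no class, this applies to $K_k$. The elements of $\mathcal Z_k$ induce zero on both $K_k$ and $\mathbb C^M/K_k$, so $k$ influences no factor. The $f_c$ are therefore all the moving factors.

Call $G$ *generic* if the product of the moving factors has simple roots, none of them a root of $g$. Such matrices form a nonempty open set, since distinct irreducible factors have nonzero discriminants and resultants.

*Step 2: The fixed eigenvalues.* We prove, for an arbitrary list of subspaces, that

$$g(s)=\prod_{j=0}^N(s-\beta_j)^{m_j}. \tag{20}$$

If $x\in K_{j+1}\cap\dots\cap K_N$, then

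$$(G-\beta_jI)x=\sum_{k\le j}p_k(G_k-I)x\in K_1+\dots+K_j .$$

Thus $\beta_j$ always has multiplicity at least $m_j$. The $\beta_j$ are distinct, so the right side of (20) divides $g$.

Conversely, let $z$ be a root of $g$ of multiplicity $m$. Fix a generic $G$, and let $T$ be its spectral projection at $z$. Near $G$, this group of eigenvalues has constant sum $mz$. By (F3) and (F1), $T\in\mathcal B$. Setting $W=\operatorname{ran}T$ and $W'=\ker T$, we obtain

$$K_k=(K_k\cap W)\oplus(K_k\cap W')\quad\text{for all }k.$$

Write $G=G_W\oplus G'$. Here $\dim W=m$ and $zI-G'$ is invertible.

The map $TG_k|_W$ is a projection with kernel $K_k\cap W$, and $G_W=\sum_kp_kTG_k|_W$. Any change of these projections that preserves their kernels, extended by zero on $W'$, moves $G$ within $\mathcal G$. Since $(s-z)^m$ always divides $\chi$, the changed $G_W$ still has $z$ as its only eigenvalue. So $\operatorname{Tr}G_W^2$ is constant, and (F2) shows that the subspaces $K_k\cap W$ form a chain.

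In a basis adapted to this chain, each $TG_k|_W$ is triangular with diagonal $(0,\dots,0,1,\dots,1)$. The first and last diagonal entries of $G_W$ are equal, so every $K_k\cap W$ is $0$ or $W$. Define

$$\mathcal S=\{k:K_k\cap W=0\},\qquad X=\sum_{k\in\mathcal S}K_k,\qquad Y=\bigcap_{k\notin\mathcal S}K_k .$$

Then $G_W=zI$ with $z=\sum_{k\in\mathcal S}p_k$. Also $X\subseteq W'$ and $W\subseteq Y$.

Choose $e\in W$ and a row $e'$ with $e'W'=0$ and $e'e=1$. Take any $x\in X$ and any row $y$ with $yY=0$. Splitting $x$ among the $K_k$, $k\in\mathcal S$, shows that $xe'\in\mathcal Z$. Splitting $y$ among the annihilators of the $K_k$, $k\notin\mathcal S$, shows that $ey\in\mathcal Z$. A Schur complement gives

$$\chi(s,G+xe'+ey)=(s-z)^{m-1}\det(sI-G')\,\big[s-z-y(sI-G')^{-1}x\big].$$

Divisibility by $(s-z)^m$ forces $y(zI-G')^{-1}x=0$. Hence $(zI-G')^{-1}X\subseteq Y\cap W'$, and

$$\dim X\le\dim Y-m .$$

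In particular, $\dim K_k<\dim K_l$ whenever $k\in\mathcal S$ and $l\notin\mathcal S$. Therefore $\mathcal S=\{1,\dots,j\}$ for some $j$, with $z=\beta_j$ and $m\le m_j$. This proves (20).

*Step 3: The degree and mean root of $f_c$.* For a class $c$, set

$$V_c^-=\bigcap_{k\in c}K_k,\qquad V_c^+=\sum_{k\in c}K_k.$$

If $l\notin c$, then $K_l$ is comparable with every blind subspace of the class. It cannot lie between two incomparable subspaces. By connectedness, either $K_l\subseteq V_c^-$ or $K_l\supseteq V_c^+$. Each blind subspace of the class lies strictly between $V_c^-$ and $V_c^+$, so $c$ is an interval $\{a,\dots,b\}$ in our numbering.

Both $V_c^\pm$ are invariant under all the projections, and $\operatorname{Tr}(G|_{V_c^\pm})=\theta(V_c^\pm)$. On $V_c^+/V_c^-$, nodes before $a$ act as the identity and nodes after $b$ act as zero. A node $k\in c$ acts as an arbitrary projection with kernel $K_k/V_c^-$. Changing $G_k$ does not affect the maps induced on $V_c^-$ and $\mathbb C^M/V_c^+$.

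It follows that $f_c$ is the only moving factor of the characteristic polynomial on $V_c^+/V_c^-$. It depends only on the projections of nodes in $c$.

Apply Step 2 to this quotient. Its numbers (19) equal $m_j$ for $a\le j<b$, since both dimensions drop by $\dim V_c^-$. They vanish for all other $j$. The degree of $f_c$ and the mean of its roots are therefore

$$\begin{aligned}
n_c&=\dim V_c^+-\dim V_c^--\sum_{j=a}^{b-1}m_j,\\
\gamma_c&=\frac1{n_c}\Big[\theta(V_c^+)-\theta(V_c^-)-\sum_{j=a}^{b-1}m_j\beta_j\Big].
\end{aligned}\tag{21}$$

Neither depends on the regularizers, and $n_c\ge1$.

*Step 4: Bringing the roots to their mean.* Fix $c$ and write $n=n_c$. On a small ball $\Omega$ of generic matrices, the roots $z_1,\dots,z_n$ of $f_c$ are holomorphic functions of $G$. Let $T_1,\dots,T_n$ be their spectral projections. By (F1) and (F3),

$$\mathcal D(G)\triangleq\Big\{\alpha\in\mathbb C^n:\sum_j\alpha_j\,dz_j=0\text{ at }G\Big\}=\Big\{\alpha:\sum_j\alpha_jT_j\in\mathcal B\Big\}.$$

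This space is closed under entrywise multiplication, because $\mathcal B$ is an algebra. It contains $\mathbb 1$ by Step 3. It therefore consists of the vectors that are constant on the blocks of some partition of $\{1,\dots,n\}$.

For each index set $I$, the differential of $\sum_{j\in I}z_j$ vanishes either identically or on a closed nowhere dense set. After passing to a smaller ball, the partition is thus the same throughout $\Omega$. Its blocks are exactly the minimal nonempty sets $I$ for which $\sum_{j\in I}z_j$ is constant.

The functions $z_j$ generate a splitting field of $f_c$ over the rational functions on $\mathcal G$. Since $f_c$ is irreducible, the Galois group acts transitively on them. It fixes constants, so it sends each block to a block with the same size and sum. Consequently, every block has mean $\gamma_c$.

Let $\Lambda\subseteq\mathbb C^n$ be the affine space of vectors with mean $\gamma_c$ on every block. The map $(z_1,\dots,z_n):\Omega\to\Lambda$ has rank $n-\dim\mathcal D=\dim\Lambda$. Its image therefore contains a nonempty open subset of $\Lambda$.

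Any polynomial relation satisfied by the coefficients of all the $f_c(\cdot,G)$ must then hold for $\prod_j(s-z_j)$ at every point of $\Lambda$. This includes the point $(\gamma_c,\dots,\gamma_c)$. Thus $(s-\gamma_c)^n$ lies in the Zariski closure of $\{f_c(\cdot,G):G\in\mathcal G\}$.

The image of a complex polynomial map is constructible, so its Zariski and Euclidean closures coincide [14]. All roots of $f_c$ can therefore be brought arbitrarily close to $\gamma_c$. Different classes involve different nodes, so this can be done for all classes at once.

Finally, suppose that a class exists. By (F2), the matrix $G+t(Z+Z')\in\mathcal G$ has an eigenvalue $-t+o(t)$ as $t\to+\infty$. Collecting the four steps gives the main design result.

**Theorem 3.** *Fix any subspaces $K_k\subseteq\mathbb C^M$ and positive weights $p_k$ summing to one. For every choice of complex Hermitian $\Pi_k>0$, the spectrum of $G$ consists of:*

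- *the numbers $\beta_j$, with the multiplicities $m_j$ of (19);*
- *for each class $c$, a group of $n_c$ eigenvalues with mean $\gamma_c$, as in (21).*

*All groups can simultaneously be brought arbitrarily close to their means. Hence*

$$\boxed{\mu_{\rm node}\triangleq\sup_{\Pi_1,\dots,\Pi_N}\mu=\min\big(\{\beta_j:m_j>0\}\cup\{\gamma_c:c\text{ a class}\}\big).} \tag{22}$$

*If the $K_k$ form a chain, the spectrum is independent of the regularizers. Otherwise $\inf\mu=-\infty$.*

Formula (22) requires only rank computations. Under the assumptions of Theorem 1, the rate $1/i$ is attainable whenever $\mu_{\rm node}>1/2$. Conversely, one incomparable pair of nodes is enough for badly matched regularizers to make the MSD grow faster than any prescribed power of $i$.

## 5. EXAMPLES

The following examples are exact consequences of the theorems.

*Constant regressors.* Suppose that each node repeats one regressor and that closed neighborhoods have at most $r<M/2$ nodes. Then $\operatorname{rank}J_k\le r$, so

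$$\mu\le\operatorname{Tr}(G)/M\le r/M .$$

For every primitive $A$, every $C$ and every common $\Pi$, we get $\mathrm{MSD}_k(i)\gtrsim i^{-2r/M}$. The same holds for node-dependent regularizers with $\mu\neq0$. On a ring with $M=30$, the MSD decays no faster than $i^{-1/5}$, while the global solution achieves $1/i$.

*Different regularizers restore the rate.* Take $M=3$, $N=5$, $C=I$ and $p_k=1/5$. Let nodes 1–3 be blind exactly to the first coordinate axis, node 4 to the second, and node 5 to the third. Equations (17) and (22) give

$$\mu_{\rm low}=0,\qquad\mu_{\rm com}=2/5,\qquad\mu_{\rm node}=2/3.$$

No common regularizer does better than $i^{-4/5}$. Now use (4), with standard basis vectors $e_j$ and real $a,b$, to realize

$$G_1=G_2=G_3=I-e_1e_1^*+ae_1e_2^*,\quad G_4=I-e_2e_2^*+be_2e_1^*,\quad G_5=I-e_3e_3^*.$$

Then

$$G=\frac15\begin{bmatrix}2&3a&0\\ b&4&0\\0&0&4\end{bmatrix}.$$

The same data and the same combination weights give three different learning curves:

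| $(a,b)$ | $\mu$ | Order of the MSD |
|---|---|---|
| $(0,0)$, that is, $\Pi_k=I$ | $2/5$ | $i^{-4/5}$ |
| $(1/3,-1)$ | $3/5$ | $i^{-1}$ |
| $(1,3)$ | $(3-\sqrt{10})/5$ | $i^{2(\sqrt{10}-3)/5}\to\infty$ |

*The trace is not the only obstruction.* Take two nodes with $K_1\cap K_2=0$ and $0<\dim K_1\le\dim K_2$. There is one class, with

$$m_1=\dim K_2-\dim K_1,\qquad n_c=2\dim K_1,\qquad\gamma_c=1/2.$$

Thus $\mu\le1/2$ for all weights and regularizers, even when $\operatorname{Tr}(G)/M$ is close to one.

## 6. CONCLUSIONS

Without forgetting, the shape of the initial regularizers can determine the convergence exponent of diffusion RLS. For i.i.d. sub-Gaussian regressors and Gaussian noise, a common regularizer guarantees convergence under network-wide identifiability, but possibly at a slow polynomial rate. Equations (17) and (22) give the exact limits of what common and node-dependent regularizers can achieve.

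We have not determined the learning curve at $\mu=0$, a value that cannot occur with a common regularizer. We also leave open whether, for real data, the supremum (22) can always be approached with real regularizers.
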